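# Model predictive control with basis-free adaptation: upper and lower bounds on the settling time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tube-based model predictive controller (MPC) is combined with a local adaptive law for a control-affine discrete time system. The uncertainty is matched, bounded and has a known modulus of continuity; no feature basis is needed. Under a robust tube condition, a full-rank input matrix and a controllable linearization, the scheme respects hard constraints, is input-to-state stable, and has an explicit settling time that is uniform over the uncertainty. Without noise, the expected largest state norm after time $T$ decays exponentially for Lipschitz uncertainties. For $\alpha$-Hölder uncertainties in dimension $d$ it is $O((\log T/T)^\gamma)$, where $\gamma=\alpha/(d(1-\alpha))$. For every controllable linear nominal model started at the origin, no controller has a better worst-case exponent. The adaptive law uses random probing, and randomness is necessary: on the same models, deterministic controllers cannot exceed the exponent $\alpha\gamma$, which is attained under full actuation.

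## I. Introduction

A team of vehicles or field robots is often directed by a planner that holds only a nominal model of each member. Drag, friction and actuator bias are felt locally, and it is natural to let each member cancel them by itself. The planner then needs to know when a member will be close to its target and certain to remain there. Asymptotic convergence does not answer this question, because an adaptive loop can be quiet for a long time and then burst.

Mishra, Wang, Gazzola and Chowdhary [1] proposed such an architecture, with the tube-based MPC of [2] as the planner. For matched uncertainties $W\phi(x)$ with a known feature basis $\phi$, their main theorem gives input-to-state stability (ISS) and convergence to the origin. It gives no rate, and Example 1 below shows that their algorithm has no settling time that is uniform in the initial state.

Several later results concern parametrized uncertainties. Sinha et al. [3] combine cancellation with robust MPC and prove ISS. Karapetyan et al. [4] obtain finite regret under an excitation condition. Köhler [5] bounds the cumulative tracking error under noise and parameter drift, with soft state constraints.

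For uncertainties of unknown structure, deep MPC [6] gives ISS, and convergence under additional conditions. Xie and Guo [7] use nearest-neighbour estimates to find the largest Lipschitz uncertainty that feedback can stabilize in a scalar system. Calliess et al. [8] give tracking guarantees based on Hölder interpolation. The closest result is due to Zuliani, Soloperto and Lygeros [9], who prove constraint satisfaction and convergence for Hölder uncertainties, which need not be matched. They assume a known equilibrium and a terminal controller that stabilizes the entire initial uncertainty set, and they give no rate. We are not aware of earlier bounds on the optimal settling time in this setting.

This article makes three contributions.

*(a)* We remove the feature basis from the theorem of [1], given a modulus of continuity and a full-rank input matrix. If the linearization is controllable, we replace convergence by a uniform settling time and allow small additive noise.

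*(b)* For controllable linear nominal models started at the origin, we show that the noise-free settling time is optimal for every modulus, up to logarithmic factors and a constant rescaling of the accuracy.

*(c)* On the same models with Hölder uncertainties, we show that every deterministic controller is polynomially slower. We find the best deterministic exponent under full actuation.

The nearest-neighbour estimate and its packing analysis follow [7], [8]. Vanishing excitation is classical in stochastic adaptive control [10], and our shrinking stages resemble zooming in quantized control [11]. Here probing has a specific purpose: it fills a small ball with data so densely that the state can never leave it again.

Section II states the problem. Sections III and IV describe the agent and the MPC. Section V contains the algorithm and the main results, Section VI gives examples, and Section VII concludes. The longer proofs are in the appendix.

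## II. Problem setup

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(r)$ for the closed ball of radius $r$ about the origin, $M^\dagger$ for the pseudo-inverse, and $a_+=\max\{a,0\}$. A set is *$\delta$-separated* if its points are more than $\delta$ apart. By comparing volumes, such a subset of $\mathbb B(r)\subset\mathbb R^d$ has at most $(1+2r/\delta)^d$ points.

Consider
$$x_{t+1}=f(x_t)+g(x_t)\big(u_t+h(x_t)\big)+w_t\tag{1}$$
under the following conditions.

- **(1-a)** The constraints are $x_t\in\mathcal X$, with $\mathcal X\subset\mathbb R^d$ compact, and $u_t\in\mathbb U=\{v\in\mathbb R^m:\|v\|_\infty\le u_{\max}\}$.
- **(1-b)** The maps $f,g$ are known and Lipschitz with constants $L_f,L_g$, and $f(0)=0$. On $\mathcal X$, $g$ has full column rank, $\|g\|\le\bar g$ and $\|g^\dagger\|\le g_*$, where $g_*\ge1$.
- **(1-c)** The unknown $h$ belongs to the class $\mathcal H$ of maps $\mathbb R^d\to\mathbb R^m$ with $\|h(x)\|\le\bar h$ and $\|h(x)-h(x')\|\le\omega(\|x-x'\|)$. The bound $\bar h$ and the concave increasing bijection $\omega$ of $[0,\infty)$ are known.
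- **(1-d)** The noise $(w_t)$ is an unknown deterministic sequence with $\sigma:=g_*\sup_t\|w_t\|\le\bar\sigma$.
- **(1-e)** There is $\eta>0$ with $3\bar\sigma\le\eta\le\bar h$ and $u_{\max}>\bar h+\eta$.

In particular, $h(0)$ is unknown. The rates require one more property of the nominal model.

**Assumption 1.** The maps $f,g$ are continuously differentiable near $0$, and $(A,B)=(Df(0),g(0))$ is controllable.

**Remark 1.** Agents do not interact in the architecture of [1], so it suffices to treat one agent.

**Problem Statement.** Find a controller that respects (1-a), and a time, as short as possible and independent of $h\in\mathcal H$, after which the state stays within a prescribed distance of the origin.

The answer is expressed through
$$n(r):=\Big(2+\frac{r}{\omega^{-1}(r)}\Big)^d.$$
Up to a constant, this is the size of a grid on $\mathbb B(r)$ fine enough to determine $h$ with error $r$. By concavity of $\omega$, the function $n$ is non-increasing.

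As in [1], the control $u_t=u_t^m+u_t^a$ has an MPC part and an adaptive part. With $\bar f(x,u)=f(x)+g(x)u$,
$$x_{t+1}=\bar f(x_t,u_t^m)+\nu_t,\qquad \nu_t:=g(x_t)\tilde u_t+w_t,\qquad \tilde u_t:=u_t^a+h(x_t).$$

Positive constants $c,C$ may change from line to line. They depend only on $f$, $g$, $\bar g$, $g_*$, $\bar h$, $\eta$, the constraint sets, and the MPC horizon and weights. They do not depend on $\omega$, $h$, $w$ or $x_0$. Constants $c_\omega,C_\omega$ may also depend on $\omega$.

## III. Adaptive agent

After each step the agent stores $x_t$ and
$$y_t=g(x_t)^\dagger\big(x_{t+1}-\bar f(x_t,u_t)\big).$$
If $x_t\in\mathcal X$, then $\|y_t-h(x_t)\|\le\sigma$. Let $\Delta_t=\min_{\tau<t}\|x_t-x_\tau\|$, with $\Delta_0=\infty$. Let $\hat h_t=y_\tau$ for the first minimizing $\tau$.

The agent works in stages $k=0,1,\dots$. For a constant $\theta\le1/5$ fixed in Section V, put $r_0=\min\{1,\eta/3\}$ and
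$$s_k=\theta r_k,\qquad r_{k+1}=\theta s_k,\qquad \delta_k=\min\{r_{k+1},\omega^{-1}(r_{k+1}/4)\},\qquad n_k=(r_k/\delta_k)^d.$$
The sequence $(n_k)$ is non-decreasing, and $25\le n_k\le Cn(r_{k+1}/4)$. Fix a maximal $(\delta_k/2)$-separated set $Z_k\subset\mathbb B(s_k)$. Then $|Z_k|\le n_k$, and every point of $\mathbb B(s_k)$ is within $\delta_k/2$ of $Z_k$.

Call a time $t$ *blind* if $\Delta_t>\delta_0$. During stage $k$,
$$u_t^a=\begin{cases}0,&t\text{ blind},\\-\hat h_t+r_k\xi_t,&\text{otherwise},\end{cases}\tag{2}$$
where $\xi_t\in\mathbb B(1)\subset\mathbb R^m$ is a probing signal.

A point $z\in Z_k$ is *visited* at time $t$ if it is within $\delta_k/2$ of one of $x_0,\dots,x_{t-1}$. Stage $0$ starts at $t_0=0$, and stage $k+1$ starts at
$$t_{k+1}=\inf\{t>\max(t_k,N):\ \|x_t\|\le r_{k+1}\text{ and all of }Z_k\text{ is visited}\},\tag{3}$$
where $N$ is the MPC horizon.

**Lemma 1.** If $x_0,\dots,x_t\in\mathcal X$, then $\|u_t^a\|\le\bar h+\eta$ and $\|\tilde u_t\|\le\bar h$. If all states lie in $\mathcal X$, then $\Delta_t\to0$ and at most $Cn_0$ times are blind.

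The next lemma describes the effect of random inputs. Given $s>0$ and fixed $w_j\in\mathbb B(s)$, let
$$X_0(x)=x,\qquad X_{j+1}(x)=\bar f(X_j(x),v_j)+w_j,\tag{4}$$
where the $v_j$ are independent and uniform on $\mathbb B(C_1s)$.

**Lemma 2.** Under Assumption 1 there are $s_*>0$ and $C_1,C_2\ge1$, depending only on $f,g$, such that the following hold for $0<\delta\le s\le s_*$, $z\in\mathbb B(s)$ and $1\le j\le d$.

(a) If $\|x\|\le s$, then $\|X_j(x)\|\le C_2s$ and $\mathbb P(\|X_d(x)-z\|\le\delta/2)\ge c(\delta/s)^d$.

(b) If $w\equiv0$ and $Y\subset\mathbb B(C_2s)$ is $\delta$-separated, then $\sum_{x\in Y}\mathbb P(\|X_j(x)-z\|\le\delta/2)\le C$.

Both lemmas are proved in the appendix.

## IV. Centralized controller

We use the MPC of [1], [2] with a fixed input set. Choose a compact set $\mathbb U'\ni0$ with $\mathbb U'+\mathbb B(\bar h+\eta)\subset\mathbb U$, and weights $Q,R,Q_f\succ0$. Write $\|x\|_Q^2=x^\top Qx$.

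### A. Offline reference governor

The governor supplies a nominal trajectory $x^r_{t+1}=\bar f(x_t^r,u_t^r)$ with $x_0^r=x_0$ and $u_t^r\in\mathbb U'$. It satisfies $x_t^r=0$ and $u_t^r=0$ for $t\ge N$. It can be computed under tightened constraints as in [1].

### B. Online reference tracking

Define
$$V_t(x)=\min_{v_0,\dots,v_{N-1}\in\mathbb U'}\ \|z_N\|_{Q_f}^2+\sum_{i=0}^{N-1}\Big(\|z_i-x^r_{t+i}\|_Q^2+\|v_i-u^r_{t+i}\|_R^2\Big),\tag{5}$$
where $z_0=x$ and $z_{i+1}=\bar f(z_i,v_i)$. Let $\kappa_t(x)$ be the first input of a measurably chosen minimizer, and set $u_t^m=\kappa_t(x_t)$.

**Assumption 2.** There is $c_0>0$ such that:

(i) whenever $\|x\|_{Q_f}^2\le c_0$, some $v\in\mathbb U'$ satisfies $\|\bar f(x,v)\|_{Q_f}^2+\|x\|_Q^2+\|v\|_R^2\le\|x\|_{Q_f}^2$;

(ii) the sets $\mathcal T_t=\{V_t\le c_0\}$ lie in $\mathcal X$, and $\bar f(x,\kappa_t(x))+\mathbb B(\bar g\bar h+\bar\sigma)\subset\mathcal T_{t+1}$ for all $x\in\mathcal T_t$.

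Part (i) is the terminal condition of [1]. Part (ii) makes explicit the tube property that [1] leaves to the constraint tightening of [2]. Its disturbance bound is the one needed without any adaptation. Neither part involves $\omega$.

**Lemma 3.** Let Assumption 2 hold and put $U_t=\sqrt{V_t}$. There are $0<c_1<c_2$, $\rho\in(0,1)$ and $C_0\ge1$, independent of $\theta$, with the following property. If $\|\nu_i\|\le\bar g\bar h+\bar\sigma$ for all $i<t$, then $x_t\in\mathcal T_t$,
$$c_1\|x_t-x_t^r\|\le U_t(x_t)\le c_2\|x_t-x_t^r\|,\qquad U_{t+1}(x_{t+1})\le\rho U_t(x_t)+c_2\|\nu_t\|,\tag{6}$$
and, for $\tau<t$,
$$\|x_t-x_t^r\|\le C_0\rho^{t-\tau}\|x_\tau-x_\tau^r\|+C_0\max_{\tau\le i<t}\big(\|\tilde u_i\|+\|w_i\|\big).\tag{7}$$
Moreover, $\|u_t^m\|\le C_0\|x_t\|$ if $t\ge N$.

The proof in the appendix applies the argument of [2] to $\sqrt{V_t}$, which makes the gain in (7) linear.

## V. Algorithm and stability

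Fix
$$\theta=\min\Big\{s_*,\ \frac1{5C_0},\ \frac1{2(C_1+C_0C_2)},\ \frac1{g_*(1+L_f+\bar gC_0)}\Big\}.\tag{8}$$

**Algorithm 1.** Compute the reference and set $k=0$. At each time $t$:

1. If $t=t_{k+1}$ according to (3), increase $k$ by one.
2. Solve (5) and set $u_t^m=\kappa_t(x_t)$.
3. Draw $\xi_t$ uniformly from $\mathbb B(1)$, independently of the past, and compute $u_t^a$ from (2).
4. Apply $u_t^m+u_t^a$, measure $x_{t+1}$, and store $(x_t,y_t)$.

The next two lemmas hold under Assumptions 1 and 2 and are proved in the appendix. The first says that a completed stage confines the state permanently. The second says that stages end quickly. Let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_{t-1}$.

**Lemma 4.** Let $k\ge1$, $t_k<\infty$ and $\sigma\le r_k$. Suppose all probing terms from time $t_k$ on have norm at most $r_k$. Then $\|x_t\|\le5C_0r_k$ and $\Delta_t\le\delta_{k-1}$ for all $t\ge t_k$.

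**Lemma 5.** Let $\sigma\le s_{k+1}$. Put $\bar n_k=n_k$, except that $\bar n_0=n_0^2$ if $w\not\equiv0$. On $\{t_k<\infty\}$, for all $y\ge0$,
$$\mathbb P\big(t_{k+1}-t_k>C\bar n_k(\log n_k+y)\mid\mathcal F_{t_k}\big)\le e^{-y}.$$

**Theorem 1.** Consider (1) with (1-a)–(1-e), and let Assumption 2 hold.

(i) For every $\theta\in(0,1/5]$ and every probing sequence in $\mathbb B(1)$, the constraints and the ISS estimate (7) hold at all times. If $w\equiv0$ and $\xi\equiv0$, then $x_t\to0$.

(ii) Let Assumption 1 also hold, and apply Algorithm 1 with (8). For $h\in\mathcal H$ and $\epsilon\in(0,1/2]$ there is a stopping time $t^*$ such that, on every sample path,
$$\|x_t\|\le\max\{\epsilon,C\sigma\}\qquad\text{for all }t\ge t^*.$$
If $w\equiv0$, then for each $p\in(0,1/2]$, with probability at least $1-p$,
$$t^*\le C\int_{c\epsilon}^1n(r)\log n(r)\,\frac{dr}r+Cn(c\epsilon)\log\frac1p.\tag{9}$$
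With noise, (9) holds after adding the term $Cn(c)^2\log(n(c)/p)$, which does not depend on $\epsilon$.

*Proof.* (i) If $x_0,\dots,x_t\in\mathcal X$, Lemma 1 gives $u_i\in\mathbb U$ and $\|\nu_i\|\le\bar g\bar h+\bar\sigma$ for $i\le t$. Lemma 3 then gives $x_{t+1}\in\mathcal X$. Induction proves the constraints and (7). If $w\equiv0$ and $\xi\equiv0$, then after the last blind time $\|\tilde u_t\|\le\omega(\Delta_t)\to0$. By (6), $x_t\to0$.

(ii) Let $C_3=\max\{5C_0,\max_{\mathcal X}\|x\|/r_0\}$. By part (i) and Lemma 4,
$$\|x_t\|\le C_3r_k\quad\text{for all }t\ge t_k,\qquad\text{if }k=0\text{ or }\sigma\le r_k.\tag{10}$$
Let $K$ be the least $k$ such that $C_3r_k\le\epsilon$ or $s_{k+1}<\sigma$, and set $t^*=t_K$. For $k<K$ we have $\sigma\le s_{k+1}$ and $r_k>\epsilon/C_3$. Thus (10) applies with $k=K$, and $C_3r_K\le\max\{\epsilon,C_3\theta^{-3}\sigma\}$.

It remains to bound $t_K$ for $K\ge1$. Suppose $w\equiv0$. By Lemma 5,
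$$Y_k=\Big(\frac{t_{k+1}-t_k}{Cn_k}-\log n_k\Big)_+,\qquad k<K,$$
is stochastically dominated by a standard exponential variable, conditionally on $\mathcal F_{t_k}$. With $n_*=n_{K-1}$, successive conditioning gives
$$\mathbb E\exp\Big(\sum_{k<K}\frac{n_kY_k}{2n_*}\Big)\le\prod_{k<K}\Big(1-\frac{n_k}{2n_*}\Big)^{-1}\le\exp\Big(\sum_{k<K}\frac{n_k}{n_*}\Big).$$
By Markov's inequality, with probability at least $1-p$,
$$t_K\le C\sum_{k<K}n_k\log n_k+Cn_*\log(1/p).$$
Since $n$ is non-increasing, $n_*\le Cn(c\epsilon)$ and
$$n_k\log n_k\le C\int_{r_{k+2}/4}^{r_{k+1}/4}n(r)\log n(r)\,\frac{dr}r.$$
This proves (9). With noise, apply this argument to the stages $1\le k<K$ and apply Lemma 5 to stage $0$, allowing failure probability $p/2$ for each. ∎

For $w\equiv0$, define the worst-case error of a controller after time $T$ by
$$\mathcal R_T=\sup_{h\in\mathcal H}\mathbb E\sup_{t\ge T}\|x_t\|.$$
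The *Lipschitz case* is $\omega(s)=Ls$ with $L\ge2$. The *Hölder case* is $\omega(s)=Ls^\alpha$ with $L>0$ and $0<\alpha<1$. There we put $\gamma=\alpha/(d(1-\alpha))$.

**Corollary 1.** Under the hypotheses of Theorem 1(ii), with $w\equiv0$ and $T\ge2$,
$$\mathcal R_T\le C\exp\Big(-\frac{cT}{L^d\log L}\Big)\quad\text{(Lipschitz)},\qquad \mathcal R_T\le C_\omega\Big(\frac{\log T}T\Big)^\gamma\quad\text{(Hölder)}.$$

*Proof.* Take $p=\epsilon$. Since $\mathcal X$ is bounded, $\mathcal R_T\le C\epsilon$ once $T$ exceeds the right side of (9). In the Lipschitz case $n\equiv(2+L)^d$, so that side is at most $CL^d\log L\log(1/\epsilon)$. In the Hölder case $c_\omega r^{-1/\gamma}\le n(r)\le C_\omega r^{-1/\gamma}$ on $(0,1]$, so it is at most $C_\omega\epsilon^{-1/\gamma}\log(1/\epsilon)$. Solve for $\epsilon$; small $T$ is covered by boundedness of $\mathcal X$. ∎

For the lower bounds, a *controller* is any measurable rule that computes $u_t$ from $x_0,\dots,x_t$ and a random seed. It may know $\mathcal H$, $T$ and $\epsilon$, and it may ignore the constraints.

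**Theorem 2.** Let $f(x)=Ax$ and $g\equiv B$, with $(A,B)$ controllable and $B$ of full column rank. Let $x_0=0$ and $w\equiv0$. There are $c,C>0$, depending only on $A,B,\bar h$, such that the following hold for $0<\epsilon\le c$ and integers $T\ge2$.

(a) If $T\log^{2d}T\le c\,n(C\epsilon)$, then for every controller some $h\in\mathcal H$ gives $\mathbb P(\|x_{T+1}\|>\epsilon)\ge0.7$.

(b) If $T\le c\,n\big(C\omega^{-1}(C\epsilon)\big)$, then for every deterministic controller some $h\in\mathcal H$ gives $\|x_{T+1}\|>\epsilon$.

In the Hölder case it follows, for large $T$, that $\mathcal R_T\ge c_\omega(T\log^{2d}T)^{-\gamma}$ for every controller, and $\mathcal R_T\ge c_\omega T^{-\alpha\gamma}$ for every deterministic controller.

**Proposition 1.** Under the hypotheses of Theorem 1(ii), let $m=d$ and $w\equiv0$. There is a deterministic rule for $\xi_t$ such that, for $T\ge2$,
$$\mathcal R_T\le C\exp\Big(-\frac{cT}{L^d\log^2L}\Big)\quad\text{(Lipschitz)},\qquad \mathcal R_T\le C_\omega\Big(\frac{\log^2T}T\Big)^{\alpha\gamma}\quad\text{(Hölder)}.$$

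Theorem 2 and Proposition 1 are proved in the appendix.

**Remark 2.** The models of Theorem 2 satisfy Assumption 2 when the constraint sets are large enough. Take $Q_f$ to be the Riccati solution, then $c_0$ large, and then $\mathbb U'$ and $\mathcal X$ large. The MPC is then the linear quadratic regulator on the tube. So the upper and lower bounds apply to the same systems.

**Remark 3.** The basis in [1] may be discontinuous, and $g$ may lose rank. The first part of Theorem 1 extends to that setting. Let $h=W\phi$ with $\|\phi\|\le\delta_\phi$, and put $\bar h=\|W\|_F\delta_\phi$. Take $w\equiv0$ and $\xi\equiv0$, and define $\Delta_t$ using the distance $\|x-x'\|+\|\phi(x)-\phi(x')\|$.

The label $y_\tau$ is now an orthogonal projection of $h(x_\tau)$, and $g(x_\tau)(h(x_\tau)-y_\tau)=0$. Hence $\|\nu_t\|\le(\bar g\|W\|_F+L_g\bar h)\Delta_t$ at non-blind times. Choose the threshold $\delta_0$ so that this is at most $\bar g\bar h$. Since $(x_t,\phi(x_t))$ is bounded, $\Delta_t\to0$, and Lemma 3 gives ISS and convergence. The adaptive input is bounded by $\|W\|_F\delta_\phi$, which is at most half the authority reserved in [1, Lemma 2].

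## VI. Examples

Both examples are analytical.

**Example 1.** Take $d=m=1$, $f=0$, $g=1$ and $h=2\phi$, where $\phi$ is the unit saturation. Run the algorithm of [1] with both adaptation parameters equal to $1$. Its MPC returns $0$, and its weight error $\tilde K_t$ obeys
$$x_{t+1}=\tilde K_t\phi(x_t),\qquad \tilde K_{t+1}=\frac{\tilde K_t}{1+\phi(x_t)^2},\qquad \tilde K_0=2.$$
Let $0<x_0<1/3$. While the state stays at most $1/3$, it grows by a factor in $[3/2,2]$ at each step. Indeed, such growth gives $\sum_{\tau\le t}x_\tau^2\le1/5$, and hence $\tilde K_{t+1}\ge2e^{-1/5}>3/2$.

The state therefore exceeds $1/3$, but not before time $\log_2(1/(3x_0))$. As $x_0\to0$, this burst occurs arbitrarily late. The bounds of Corollary 1 and Proposition 1 do not depend on $x_0$.

**Example 2.** The nominal wing-rock model in [1] is a controllable linear system with $d=2$ and $m=1$. Take $x_0=0$, a $1/2$-Hölder uncertainty class, and constraint sets as in Remark 2. Algorithm 1 gives $\mathcal R_T=O(\sqrt{\log T/T})$, and no controller improves the exponent $1/2$. Every deterministic controller has $\mathcal R_T\ge c_\omega T^{-1/4}$ for large $T$.

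## VII. Epilogue

Under the stated tube, rank and controllability conditions, local adaptation without a feature basis has a uniform settling time. For linear nominal models, $n(\cdot)$ determines the optimal time up to logarithms and a rescaling of the accuracy. The method needs a known modulus of continuity and stores all past data.

The logarithmic gaps remain open. In particular, in the Lipschitz case we show that the factor $L^d$ is necessary up to logarithms, but not that the factor $\log(1/\epsilon)$ is. The best deterministic exponent for $m<d$ is also open.

## Appendix

### Proof of Lemma 1

At a blind time, $u_t^a=0$ and $\tilde u_t=h(x_t)$. At other times, $\|u_t^a\|\le\bar h+\sigma+r_0\le\bar h+\eta$ and $\|\tilde u_t\|\le\omega(\delta_0)+\sigma+r_0\le\eta\le\bar h$.

For each $\delta>0$, the states with $\Delta_t>\delta$ are distinct and form a $\delta$-separated subset of $\mathcal X$. There are finitely many of them, and at most $Cn_0$ when $\delta=\delta_0$. ∎

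### Proof of Lemma 2

Write $X_j(x)=\Phi_j(x,\mathbf v,\mathbf w)$. The map $\Phi_j$ vanishes at the origin, and is $C^1$ and Lipschitz nearby. We take $s_*$ small enough that all points used below lie in the required neighbourhoods.

(a) The derivative of $\Phi_d$ in $\mathbf v$ at the origin is the controllability matrix. Split the coordinates as $\mathbf v=(\mathbf v',\mathbf v'')$, with $\mathbf v'\in\mathbb R^d$ and $M=\partial_{\mathbf v'}\Phi_d(0)$ invertible. Near the origin,
$$\|I-M^{-1}\partial_{\mathbf v'}\Phi_d\|\le1/2.\tag{11}$$
Fix $\|\mathbf v''\|\le s$. The map $\mathbf v'\mapsto\mathbf v'-M^{-1}(\Phi_d-z)$ is a $1/2$-contraction. Its value at $0$ has norm at most $C's$, with $C'$ depending only on $f,g$. It therefore has a fixed point in $\mathbb B(2C's)$, at which $\Phi_d=z$.

Put $C_1=2C'+2$. Every $\mathbf v'$ within $c\delta$ of the fixed point gives $\|\Phi_d-z\|\le\delta/2$ and $\|\mathbf v\|\le C_1s$. By Fubini's theorem these inputs have volume at least $c\delta^ds^{md-d}$. Their density is at least $cs^{-md}$, which proves the probability bound. The bound $\|X_j\|\le C_2s$ follows from Lipschitz continuity.

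(b) The balls $x+\mathbb B(\delta/2)$, $x\in Y$, are disjoint. Moving $x$ within its ball changes $\Phi_j$ by at most $C\delta$. Hence the sum is at most
$$C\delta^{-d}s^{-jm}\operatorname{vol}\{(x,\mathbf v)\in[-Cs,Cs]^{d+jm}:\|\Phi_j(x,\mathbf v,0)-z\|\le C\delta\}.$$
The derivative in $(x,\mathbf v)$ at the origin is $[A^j,A^{j-1}B,\dots,B]$. Its range contains the range of every $A^iB$, so it is onto. Choose $d$ coordinates with an invertible minor. By the analogue of (11), each slice obtained by fixing the other $jm$ coordinates has diameter at most $C\delta$. The volume is thus at most $C\delta^ds^{jm}$. ∎

### Proof of Lemma 3

For fixed inputs, the square root of the cost in (5) is the norm of a vector that is Lipschitz in $x$. The Lipschitz constant is uniform over $t$, the reference, and inputs in $\mathbb U'$. Thus $U_t$ is $c_2$-Lipschitz for some $c_2>c_1:=\sqrt{\lambda_{\min}(Q)}$.

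Since $U_t(x_t^r)=0$, the first part of (6) follows. The bound on $u_t^m$ follows from $\|\kappa_t(x)-u_t^r\|_R\le U_t(x)$.

If $x\in\mathcal T_t$, the optimal terminal state satisfies $\|z_N\|_{Q_f}^2\le c_0$. Shift the optimal inputs and append the input from Assumption 2(i). This gives
$$V_{t+1}(\bar f(x,\kappa_t(x)))\le V_t(x)-\|x-x_t^r\|_Q^2\le\rho^2V_t(x),\qquad\rho^2=1-c_1^2/c_2^2.$$
We have $x_0\in\mathcal T_0$, and Assumption 2(ii) keeps the state in the tube. Lipschitz continuity of $U_{t+1}$ now gives the second part of (6). Iterating it gives (7). ∎

### Proof of Lemma 4

Theorem 1(i) uses only Lemmas 1 and 3, so (7) is available. From time $t_k$ on, every point of $\mathbb B(s_{k-1})$ is within $\delta_{k-1}$ of a stored state. If $t\ge t_k$ and $\|x_t\|\le s_{k-1}$, then $\Delta_t\le\delta_{k-1}\le\delta_0$ and
$$\|\tilde u_t\|+\|w_t\|\le\omega(\delta_{k-1})+2\sigma+r_k\le4r_k.$$
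Also $\|x_{t_k}\|\le r_k$ and $t_k>N$. Induction using (7) with $\tau=t_k$ gives $\|x_t\|\le5C_0r_k\le s_{k-1}$ for all $t\ge t_k$. ∎

### Proof of Lemma 5

Consider the process in which stage $k$ continues forever. It agrees with the true process up to $t_{k+1}$. By Lemmas 1 and 4, it has the following properties from time $t_k$ on.

- The state satisfies $\|x_t\|\le C_3r_k$, with $C_3$ as in (10).
- At most $Cn_0$ times are blind, and none are blind if $k\ge1$.
- At a non-blind time, $\tilde u_t$ is conditionally uniform on a ball of radius $r_k$ whose centre has norm at most $r_k/4+\sigma\le r_k/2$.

Choose a constant integer $\ell\ge1$ with $C_0C_3\rho^\ell\le\theta^2/2$. Condition on the history up to any time at least $\max(t_k,N)$, and divide the future into blocks of $\ell+d$ steps. Let $\tau_b$ be the time $\ell$ steps into block $b$, and put $E_b=\{\|x_{\tau_b}\|\le r_{k+1}\}$.

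*Step 1: returning near the origin.* At a non-blind time, $\|\tilde u_t\|\le s_{k+1}$ has conditional probability $\theta^{3m}$. If this happens in each of the first $\ell$ steps of block $b$, then (7) gives
$$\|x_{\tau_b}\|\le r_{k+1}/2+2C_0s_{k+1}\le r_{k+1}.$$
So, with conditional probability at least $\theta^{3m\ell}$, the block contains a blind time or $E_b$ occurs.

Let $b^*$ be any random index such that $\{b^*\ge b\}$ is known at the start of block $b$. Summing over blocks gives
$$\mathbb Eb^*\le Cn_0+C\,\mathbb E\sum_{b\le b^*}\mathbf 1_{E_b}.\tag{12}$$
In particular, the first $b$ for which $E_b$ occurs has mean at most $Cn_0$.

*Step 2: reaching a given $z\in Z_k$.* Let $F_b=\{\|x_{\tau_b+d}-z\|\le\delta_k/2\}$, and let $b^*$ be the first $b$ for which $F_b$ occurs.

On $E_b$, compare the next $d$ steps with the path (4) started at $x_{\tau_b}$, with $s=s_k$ and the same noise. Stop each path at its first blind index $j<d$, or at $d$ if there is none. Blindness is evaluated using the common history and the path itself.

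At a non-blind time with $\|x_t\|\le C_2s_k$, the total input $u_t^m+\tilde u_t$ is uniform on a ball of radius $r_k$. Its centre has norm at most $C_0C_2s_k+r_k/2$, so by (8) the ball contains $\mathbb B(C_1s_k)$. Consequently, the law of the stopped true path dominates $(C_1\theta)^{md}$ times the law of the stopped comparison path.

Let $q_{b,j}(x)$ be the probability that the comparison path ends within $\delta_k/2$ of $z$ when restarted from $x$ at index $j$. Put
$$\Lambda_b=\sum_{j=0}^{d-1}\mathbf 1\{\tau_b+j\text{ is blind},\ \|x_{\tau_b+j}\|\le C_2s_k\}\,q_{b,j}(x_{\tau_b+j}).$$
By Lemma 2(a), the comparison path ends within $\delta_k/2$ of $z$ with probability at least $c/n_k$. Split this event by the stopping index, and use the Markov property of (4) and the domination. This yields
$$\frac c{n_k}\mathbf 1_{E_b}\le\mathbb E\big[\mathbf 1_{F_b}+\Lambda_b\mid\mathcal F_{\tau_b}\big].$$
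Summing over $b\le b^*$,
$$\mathbb E\sum_{b\le b^*}\mathbf 1_{E_b}\le Cn_k\Big(1+\mathbb E\sum_b\Lambda_b\Big).$$

If $k\ge1$, then $\sum_b\Lambda_b=0$. If $k=0$, then $\sum_b\Lambda_b\le Cn_0$. If $k=0$ and $w\equiv0$, then $q_{b,j}$ does not depend on $b$. The blind states are $\delta_0$-separated, so Lemma 2(b) gives $\sum_b\Lambda_b\le C$ in this case. In every case, (12) gives $\mathbb Eb^*\le C\bar n_k$.

*Step 3: tails.* These estimates hold after every history. By Markov's inequality, a window of $C\bar n_k$ steps comes within $\delta_k/2$ of a given $z$ with conditional probability at least $1/2$. The same holds for entering $\mathbb B(r_{k+1})$.

Use $i$ windows to visit $Z_k$ and $i$ further windows to return. The stage is still unfinished with probability at most $(n_k+1)2^{-i}$. Taking $i=\lceil\log_2((n_k+1)e^y)\rceil$ proves the lemma. ∎

### Proof of Theorem 2

The Brunovský form [12] provides invertible matrices $S,G$, a matrix $F$, and positive integers $d_1,\dots,d_m$ with sum $d$, such that
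$$o_{t+1}=Fx_t+Gu_t+Gh(x_t),\qquad Sx_t=(o^i_{t-l})_{1\le i\le m,\ 0\le l<d_i}.$$
Here $o_t=0$ for $t\le0$. Rescale so that $|x|:=\|Sx\|_\infty\le\|x\|$, and write $H=Gh$.

**(a)** We construct a random $h\in\mathcal H$ against which every deterministic controller fails with probability at least $0.7$. Averaging over the seed then proves the claim.

*Step 1: the random uncertainty.* Put $C_4=\sum_{q\ge1}2^{(2-q)/(4d)}$ and
$$j_0=\lceil2d\log_2(10C_4)\rceil,\qquad J=\lceil2d\log_2(10C_4(T+1))\rceil,$$
$$a=10\cdot2^{d+j_0}\epsilon,\qquad\lambda=d^22^{d+6}(J+1)T^{1/d},\qquad b_j=2^{-j}a/\lambda.$$
Let $\psi(z)=\prod_{i=1}^d(1-|z_i|)_+$, and let the $\zeta_{j,v}$ be independent and uniform on $[-1,1]^m$. Define
$$H(x)=\sum_{j=0}^J2^{-j}a\sum_{v\in\mathbb Z^d}\zeta_{j,v}\,\psi(Sx/b_j-v).$$
Level $j$ is a multilinear interpolant. Its coordinates are bounded by $2^{-j}a$ and are $2d\lambda$-Lipschitz for $|\cdot|$. So $\|h\|\le r/2$ with $r=C\epsilon$, and $h$ has Lipschitz constant at most $CT^{1/d}\log^2T$.

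For small $c$, the hypotheses make this constant at most $r/\omega^{-1}(r)$ and give $r\le\bar h$. Concavity gives $\omega(s)\ge\min\{r,sr/\omega^{-1}(r)\}$. Hence $h\in\mathcal H$.

*Step 2: a state far from the data has an unpredictable successor.* Let $\mathcal G_t$ reveal the coefficients whose tent functions are nonzero at one of $x_0,\dots,x_{t-1}$. It is trivial for $t\le0$. By induction, $x_0,\dots,x_t$ and $u_t$ are $\mathcal G_t$-measurable, and the unrevealed coefficients remain independent and uniform.

Let $\ell_t$ be the least $j\ge0$ with $\min_{\tau<t}|x_t-x_\tau|\ge2b_j$, or $\infty$ if there is none. Put $\ell_t=0$ for $t\le0$.

Suppose $\ell_t\le j\le J$. The level-$j$ tent whose node is nearest to $Sx_t/b_j$ is at least $2^{-d}$ at $x_t$ and vanishes at all earlier states. Its coefficient is therefore unrevealed. So on $\{\ell_t\le j\}$, for any $\mathcal G_t$-measurable $\chi$, any $y>0$ and any $I\subset\{1,\dots,m\}$,
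$$\mathbb P\big(|o^i_{t+1}-\chi^i|\le y\text{ for all }i\in I\mid\mathcal G_t\big)\le(2^{d+j}y/a)^{|I|}.\tag{13}$$

*Step 3: close returns are unlikely.* Put $\mu_t=\max\{\ell_{t-1},\dots,\ell_{t-d}\}$. Fix $1\le t\le T$, $0\le j\le J$ and $k\ge1$, and let $\beta=2^{d+2+j-k}/\lambda$.

If $\ell_t\ge k$, then some $\tau<t$ satisfies $|o^i_{t-l}-o^i_{\tau-l}|\le4b_k$ for all $i$ and all $l<d_i$. For $t\ge d$, apply (13) successively at times $t-1,\dots,t-d$. This is allowed because $o_{\tau-l}$ is $\mathcal G_{t-l-1}$-measurable. The exponents sum to $d$, so a union bound over $\tau$ gives
$$\mathbb P(\mu_t\le j,\ \ell_t\ge k\mid\mathcal G_{t-d})\le\min\{1,T\beta^d\}\le T^{1/d}\beta.$$
For $t<d$, using only $i=1$ and $l=0$ gives the bound $d\beta$. Thus $dT^{1/d}\beta$ is a valid bound in both cases.

Define $D_t=(\ell_t-(\mu_t-1)_+)_+$ if $\mu_t\le J$, and $D_t=0$ otherwise. Take $k=(j-1)_++i$ and sum over $j\le J$. For $i\ge1$ we get
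$$\mathbb P(D_t\ge i\mid\mathcal G_{t-d})\le\frac{2^{-i}}{8d}.$$
Summing these tails,
$$\mathbb E[2^{D_t/2}\mid\mathcal G_{t-d}]\le1+\frac1{8d}\le2^{1/(4d)}.$$
Now split any $qd$ consecutive indices, all at most $T$, into residue classes modulo $d$. Successive conditioning within each class, and Hölder's inequality across classes, give
$$\mathbb E\,2^{\sum_iD_i/(2d)}\le2^{q/(4d)}.\tag{14}$$

*Step 4: the levels stay small.* If $\mu_{t-d},\dots,\mu_{t-1}\le J$, induction on $i\in[t-d,t-1]$ gives $\ell_i\le(\mu_{t-d}-1)_++\sum_{l=t-d}^iD_l$. Hence
$$\mu_t\le(\mu_{t-d}-1)_++\sum_{i=t-d}^{t-1}D_i.$$
This is a queueing recursion of Lindley type. Put
$$M_t=\sup_{q\ge1}\Big(\sum_{i=t-qd}^{t-1}D_i-q+1\Big).$$
The sequence $M_t$ satisfies the same recursion with equality. On the event that $M_t\le J$ for all $1\le t\le T+1$, induction therefore gives $\mu_t\le M_t$ for these $t$.

By (14), $\mathbb E2^{M_t/(2d)}\le C_4$. Markov's inequality shows that the event above fails with probability at most $0.1$, and that $\mathbb P(M_{T+1}>j_0)\le0.1$. Since $\ell_T\le\mu_{T+1}$, we obtain $\mathbb P(\ell_T\le j_0)\ge0.8$.

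Finally, (13) and the choice of $a$ give $\mathbb P(\ell_T\le j_0,\ |o^1_{T+1}|\le\epsilon)\le0.1$. As $\|x_{T+1}\|\ge|o^1_{T+1}|$, part (a) follows.

**(b)** Put
$$\delta=\omega^{-1}\big(3\sqrt m\,\epsilon/\|Be_1\|\big),\qquad r=6m\|G^{-1}\|\delta,\qquad q=\lfloor\delta/\omega^{-1}(r)\rfloor,$$
where $e_1$ is the first unit vector. Since $n(r)\le C(q+1)^d$, the hypotheses with suitable $c,C$ imply $q\ge1$, $T\le q^d$ and $\omega(\delta)\le\bar h$. In particular, $r\le\omega(\delta/q)\le\omega(\delta)$.

We need symbols $\pi_t\in\{0,\dots,q-1\}^m$, zero for $t\le0$, whose windows $(\pi^i_{t-l})_{i,\,l<d_i}$ are distinct for $0\le t<q^d$. De Bruijn's construction [13] provides them. Regard each window as a directed edge, from the window with its newest entries deleted to the window with its oldest entries deleted. This graph is strongly connected, and all in-degrees and out-degrees equal $q^m$. Follow an Euler circuit that starts with the zero window.

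Now run the controller and choose $H(x_t)\in[0,3\delta)^m$ for $t=0,\dots,T-1$ so that, coordinatewise modulo $3\delta$,
$$o_t\equiv(\delta/q)\pi_t\quad(t<T),\qquad o_T\equiv(2\delta,\dots,2\delta).$$
The states $x_0,\dots,x_{T-1}$ are at least $\delta/q$ apart, so these assignments do not conflict. They satisfy $\|h(x_t)\|\le r/(2\sqrt m)$. The state $x_T$ is at least $\delta$ away from all of them.

Assign either of the two values
$$h(x_T)=\pm\frac{\omega(\delta)}{2\sqrt m}\,e_1.$$
For both signs, each coordinate of $h$ has modulus $\omega/\sqrt m$ on $\{x_0,\dots,x_T\}$. By McShane's theorem [14], a real function with a concave modulus on a subset of a metric space extends to the whole space with the same modulus. Extend each coordinate and truncate it at $\pm\bar h/\sqrt m$.

This gives two members of $\mathcal H$ that produce the same $x_0,\dots,x_T$ and the same $u_T$. Their values of $x_{T+1}$ are $3\epsilon$ apart, so one has norm greater than $\epsilon$.

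The last assertion of the theorem follows from (a), (b) and the Hölder-case bound $n(r)\ge c_\omega r^{-1/\gamma}$. ∎

### Proof of Proposition 1

In stage $k$, call a non-blind time $t>N$ a *shot* if $\|x_t\|\le\delta_k$, $\bar g\,\omega(\Delta_t)\le\delta_k/2$, and some $z\in Z_k$ is not visited. At a shot, take the first such $z$ in a fixed ordering and set
$$r_k\xi_t=g(x_t)^{-1}\big(z-\bar f(x_t,u_t^m)\big).$$
Set $\xi_t=0$ at all other times. By Lemma 3 and (8), $\|r_k\xi_t\|\le g_*(1+L_f+\bar gC_0)s_k\le r_k$. A shot gives $\|x_{t+1}-z\|\le\delta_k/2$, so each $z$ is selected at most twice.

Put $\lambda=(1-\rho)c_1/(2c_2\bar g)$. Divide the times $\max(t_k,N)<t<t_{k+1}$ into four groups.

1. *Blind times and shots.* There are at most $Cn_k\le Cn(c\delta_k)$ of these.
2. *Other times with $\|x_t\|\le\delta_k$.* The stage has not ended, so some $z$ is not visited. Thus $\omega(\Delta_t)>\delta_k/(2\bar g)$. The packing bound allows at most $Cn(c\delta_k)$ such times.
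3. *Other times with $\|\tilde u_t\|>\lambda\|x_t\|$.* Here $\omega(\Delta_t)>\lambda\|x_t\|$. Each shell $2^j\delta_k<\|x\|\le2^{j+1}\delta_k$ contains at most $Cn(\lambda2^j\delta_k)\le Cn(c\delta_k)$ such states. By (10), at most $C\log n_k$ shells occur.
4. *The remaining times.* By (6), $U_t(x_t)$ contracts by the factor $(1+\rho)/2$, while $c_1\delta_k<U_t(x_t)\le c_2C_3r_k$. At most $C\log n_k$ such times occur consecutively.

Stage $k$ therefore lasts at most $Cn(c\delta_k)\log^2n_k$ steps. This is at most $CL^d\log^2L$ in the Lipschitz case, and at most $C_\omega(k+1)^2r_k^{-1/(\alpha\gamma)}$ in the Hölder case. Summing over stages and using (10) with $r_k=r_0\theta^{2k}$ gives both bounds. ∎
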